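# Number of slow relaxation modes for p-spin interaction spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number $n(\lambda)$ of relaxation rates below $\lambda$ is determined for Glauber dynamics of the Gaussian Ising $p$-spin glass in zero field, including the SK model. There is an absolute constant $c_0>0$ such that, for all $p\ge2$ and $T\le c_0p^{1/4}$, one has $n(\lambda)=\exp[N\alpha(T)+o(N)]$ for typical couplings and on average. Here $\alpha(T)$ is the low-temperature branch of the TAP complexity computed by Bray and Moore and by Rieger. The exponent is the same for every cutoff with $e^{-o(N)}\le\lambda=o(N)$. In this range the unweighted TAP count therefore equals the dynamical configurational entropy proposed by Biroli and Kurchan.

## I. Introduction

The complexity of a mean-field spin glass is meant to count the states in which the system can remain trapped. What is usually computed is the average number of solutions of the equations of Thouless, Anderson and Palmer (TAP) [1]. Bray and Moore [2] did this for the Sherrington–Kirkpatrick (SK) model, and Rieger [3] for $p$-spin interactions. The calculation gives all solutions equal weight, and it has been unclear what physical quantity its result $\alpha(T)$ measures. The dominant solutions have a zero mode [4,5], so they need not be protected by extensive barriers.

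A definition that does not mention TAP was proposed by Biroli and Kurchan [6], following Gaveau and Schulman [7]. One counts the small eigenvalues of the generator of the dynamics, or takes the trace of the evolution operator at a large time. They evaluated this trace heuristically for the spherical $p$-spin model. For the SK model they did not expect agreement with the TAP count.

In this paper we prove that the two exponents agree for Ising spins, for every $p\ge2$ and $T\le c_0p^{1/4}$, where $c_0$ is a small absolute constant. This covers each $p$ at low temperature, and each fixed temperature for large $p$. The result holds for typical couplings. It also holds on all time scales between a large constant and $e^{o(N)}$.

On the static side, Fan, Mei and Montanari [8] proved the Bray–Moore expression as an upper bound on the mean number of solutions for $p=2$. Boursier [9] studied the generalized TAP functional, and the mean number of one-flip stable configurations is known [10]. On the dynamical side, exponentially long relaxation times are known for Ising models [11,12,13], and exponentially many metastable bands for spherical ones [11]. To our knowledge the growth rate of the number of slow modes of an Ising spin glass has not been determined before.

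The main step holds at every temperature. We show that locally stationary distributions, in the sense of Ref. [14], have magnetizations that solve the TAP equations and have Gaussian cavity fields. For equilibrium states such statements are known [15], and for the dynamics they were derived heuristically in Ref. [16]. Our proof adapts the use of many mutually orthogonal replicas from Ref. [17]. We also use the area theorem of coding theory [18], a Gaussian comparison argument in the spirit of Ref. [19], and a second moment calculation related to those in Ref. [20].

Section II formulates the problem and reduces it to a variational one, which is solved in Section III. Section IV contains a discussion. Three longer calculations are given in the appendices.

## II. Number of slow modes

### A. Formulation

Let $\beta=1/T$ and
$$H(x)=\beta\sum_{i_1<\cdots<i_p}J_{i_1\cdots i_p}x_{i_1}\cdots x_{i_p},\tag{1}$$
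with independent centered Gaussian couplings of variance $p!/(2N^{p-1})$. The Gibbs measure on $\{\pm1\}^N$ is $\mu\propto e^H$, and the local fields are $\ell=\nabla H(\sigma)$. Each spin is resampled at rate one, so the generator is
$$Lf=\sum_i(\tanh\ell_i-\sigma_i)\,\partial_if.\tag{2}$$
Here $\partial_if$ is half the difference of the values of $f$ at $\sigma_i=\pm1$. Put $P_t=e^{tL}$, and let $n(\lambda)$ be the number of eigenvalues of $-L$ in $[0,\lambda]$.

Write $\xi(q)=\beta^2q^p/2$ and $\Omega=\sqrt{\xi'(1)}$. Let $\mathsf h(m)$ be the entropy of a spin with mean $m$, let $D$ be relative entropy, and let $\varphi_\eta$ be the centered Gaussian density with variance $\eta^2$ in each coordinate. For a law $\pi$ of a real variable $h$, put $m=\tanh h$, $s=1-m^2$ and
$$q=\pi(m^2),\quad b=1-q,\quad a=\pi(hm),\quad\gamma=\xi'(1)-\xi',\quad\kappa=\frac{p-1}{pq},\quad\Delta=\kappa(a-\xi'b).\tag{3}$$
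Derivatives of $\xi$ without an argument are taken at $q$. We define the complexity, entropy and energy of $\pi$, and a stability parameter:
$$\begin{gathered}\Sigma=-D\big(\pi\,\|\,N(0,\xi')\big)+\frac{\Delta^2}{2\kappa\xi'},\qquad S=\pi(\mathsf h(m))-\frac12\int_q^1(1-r)\xi''(r)\,dr,\\ e=\frac{a+\gamma}p,\qquad\Theta=\xi''(1)\,\pi(s^2)\exp[5\xi''(1)b].\end{gathered}\tag{4}$$
Finally,
$$\alpha(T)=\sup\{\Sigma(\pi):\ 1-q\le p^{-1}\Omega^{-3/2}\}.\tag{5}$$
Linearizing the square in $\Sigma$ and introducing a multiplier for $q$ gives
$$\alpha=\max_{q,\Delta}\min_{\hat q}\Big\{-q\hat q-\Delta(1-q)-\frac{\Delta^2}{2\xi''}+\ln\int\varphi_{\sqrt{\xi'}}(h-\Delta m)\,e^{\hat qm^2}dh\Big\}.\tag{6}$$
This is the action of Refs. [2,3] at $B=0$. The restriction on $q$ selects the low-temperature branch, and we shall see that it is not active at the maximum.

**Theorem.** *There is an absolute constant $c_0>0$ such that the following holds for every fixed $p\ge2$ and $0<T\le c_0p^{1/4}$. If $\lambda_N/N\to0$ and $N^{-1}\ln\lambda_N\to0$, then*
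$$\frac1N\ln n(\lambda_N)\to\alpha(T)\ \text{ in probability},\qquad\frac1N\ln E\,n(\lambda_N)\to\alpha(T).\tag{7}$$
*The same limits hold for $\operatorname{Tr}P_{t_N}$ if $t_N\to\infty$ and $N^{-1}\ln t_N\to0$. Moreover, for each $\delta>0$ there is $c>0$ such that $n(e^{-cN})\ge e^{N(\alpha-\delta)}$ with probability tending to one.*

Since $e^{-t\lambda}n(\lambda)\le\operatorname{Tr}P_t$, it suffices to prove the last assertion and the bound $E\operatorname{Tr}P_{2t_N}\le e^{N\alpha+o(N)}$ for every $t_N\to\infty$.

### B. Gaussian formulas

We write $\langle x,y\rangle=x\cdot y/N$ and $\|x\|^2=\langle x,x\rangle$, and $|x|$ for the Euclidean norm. Represent $H(x)=\mathbf J\cdot X(x)$ with $\mathbf J$ a standard Gaussian vector. Then
$$X(x)\cdot X(z)=N\xi(\langle x,z\rangle).\tag{8}$$
If $\|m\|^2=q$, the restriction of $\nabla^2H(m)$ to $m^\perp$ is a GOE matrix with off-diagonal variance $\xi''/N$, independent of $\nabla H(m)$.

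These facts are exact when coinciding indices are admitted in (1). Omitting those terms changes covariances by a relative amount $O(1/N)$, and the Hessian at a given point by $o(1)$ in operator norm. We suppress these errors.

For a large constant $K$, a net argument gives, with probability at least $1-2^{-N}$,
$$|\nabla^jH(x)[v_1,\ldots,v_j]|\le KN\prod_l\|v_l\|\qquad(j\le3,\ x\in[-1,1]^N).\tag{9}$$
Let $\mathcal G$ be the set on which (9) holds, minus two sets of superexponentially small probability specified in Appendices A and B.

For $h\in\mathbb R^N$ let $\pi$ be its empirical law, $m=\tanh h$ and $g=h+\xi''bm$. The TAP equations read
$$G(h):=g-\nabla H(m)=0.$$
The covariance of $\nabla H(m)$ is $\mathbf K=\xi'I+\xi''mm^{\mathsf T}/N$, and $\mathbf K^{-1}g=(h-\Delta m)/\xi'$. Its density $p_h$ at $g$ therefore satisfies
$$p_h\,e^{N\xi''b^2/2}=e^{N\Delta^2/(2\kappa\xi')+o(N)}\prod_i\varphi_{\sqrt{\xi'}}(h_i).\tag{10}$$
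With $r=\langle\sigma,m\rangle$ and $\rho=\xi'(r)/\xi'$,
$$\frac1N\ln E\big[e^{H(\sigma)}\,\big|\,G(h)=0\big]=\rho\langle h,\sigma\rangle-\rho\Delta r+\tfrac12\xi(\|\sigma\|^2)-\tfrac12\rho^2\xi'\,(\|\sigma\|^2-\kappa r^2).\tag{11}$$
Hence the conditional mean of the partition function at overlap $r$ is at most $e^{Nf(r)+o(N)}$, where
$$f(r)=\inf_y\big[\pi(\ln2\cosh(\rho h+ym))-yr\big]-\rho\Delta r+\tfrac12\xi(1)-\tfrac12\rho^2\xi'\,(1-\kappa r^2).\tag{12}$$
At $r=q$ the infimum is at $y=0$. Put $k=(p-1)/q$ and $e_j=\pi(s\,h^jm^{2-j})$. Differentiation gives $f(q)=S+e$, $f'(q)=0$ and
$$f''(q)=k^2e_2-\frac{(1-ke_1)^2}{e_0}-\frac{p\Delta}q+\xi''\,\frac{(p+1)q-(p-1)}q.\tag{13}$$
Weighting the couplings by $\varphi_\eta(G(h))$, instead of conditioning on $G(h)=0$, replaces $\mathbf K$ by $\mathbf K+\eta^2I$. This changes the exponents by $O(\eta^2)$.

### C. Quasi-stationary states

Let $c_i$ be the rate of the flip $\sigma\to\sigma^i$. The Dirichlet form of $\sqrt{d\nu/d\mu}$ is
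$$\mathcal E(\nu)=\frac12\sum_{\sigma,i}\Big(\sqrt{\nu(\sigma)c_i(\sigma)}-\sqrt{\nu(\sigma^i)c_i(\sigma^i)}\Big)^2.\tag{14}$$
Fix a sequence of couplings in $\mathcal G$. Consider random pairs $(Y,\sigma)$, where $Y$ is side information and $\nu_Y$ is the conditional law of $\sigma$. We allow $Y$ to specify a set of pinned spins, which are then not updated. The pair is *quasi-stationary* if $E\,\mathcal E(\nu_Y)=o(N)$.

Limits in $N$ are taken along an arbitrary free ultrafilter. An inequality proved in this way for all sequences holds uniformly for large $N$.

Appendix A constructs a probability space $\mathbb P$ carrying the limits of $\sigma_i$, $\ell_i$, $(P_\tau\sigma)_i$ and similar quantities at a uniformly random site $i$. It has two σ-fields $\mathcal J\subset\mathcal I$. The first is generated by site averages, so conditioning on $\mathcal J$ means averaging over sites. The second is generated by all conserved quantities. Put
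$$m=\lim_{\tau\to\infty}P_\tau\sigma,\qquad q=\mathbb E[m^2|\mathcal J],\qquad h=\lim_{\tau\to\infty}\nabla H(P_\tau\sigma)-\xi''bm.$$

**Proposition 1.** *For all $p\ge2$ and $T>0$, a quasi-stationary pair has the following properties.*

1. *$m=\mathbb E[\sigma|\mathcal I]$, and every bounded vector depending only on $Y$ is $\mathcal I$-measurable.*
2. *Given $\mathcal I$ and $\sigma$, the field $\ell$ has law $N(h+\gamma\sigma,\gamma)$.*
3. *At unpinned sites, $m=\tanh h$.*

The proof is in Appendix A. It implies a lower bound on the entropy of a state.

**Lemma 2.** *Suppose that no spin is pinned, and let $\pi$ be the law of $h$ given $\mathcal J$. Then $\lim N^{-1}\mathrm{Ent}(\sigma|Y)\ge\mathbb E[S(\pi);\Theta(\pi)<1]$. Moreover $S\ge0$ whenever $\Theta<1$.*

*Proof.* Let $Z_0=\sigma h$, where $h\sim\pi$ and $\sigma$ has conditional mean $\tanh h$. Let $Z_u$ be $Z_0$ plus an independent $N(u,u)$ variable. Put $Q(u)=E\tanh Z_u$ and $\Lambda(u)=E\ln(1+e^{-2Z_u})$. The law of $Z_u$ obeys $P(-dz)=e^{-2z}P(dz)$. This symmetry and Itô's formula give $Q(0)=q$, $\Lambda(0)=\pi(\mathsf h(m))$ and
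$$Q'=E\operatorname{sech}^4Z_u\le e^{4u}\pi(s^2),\qquad\Lambda'=-(1-Q)/2.\tag{15}$$
By Proposition 1, $\sigma\ell$ has the law of $Z_\gamma$.

Now pin each spin independently with probability $\theta$ and add this information to $Y$. This only deletes terms from (14), so Proposition 1 applies again and gives $q_\theta$, $h_\theta$ and $m_\theta$. The empirical law of $\sigma\ell$ on the free sites is unchanged. Put $u=\xi'(q_\theta)-\xi'(q)\le\gamma$.

If $u\ge0$, dividing characteristic functions shows that $\sigma h_\theta\sim Z_u$ on the free sites. Thus
$$u=\xi'\big(\theta+(1-\theta)Q(u)\big)-\xi'(q).\tag{16}$$
For $\Theta<1$ the right side is a contraction on $[0,\gamma]$, by (15). Its fixed point $u(\theta)$ increases from $0$ to $\gamma$.

If $u<0$, then $Z_0$ is obtained from $\sigma h_\theta$ by adding $N(|u|,|u|)$, so the mean of $\mathsf h(m_\theta)$ over the free sites is at least $\Lambda(0)$. In both cases this mean is at least $\Lambda(u(\theta))$.

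The chain rule gives
$$\mathrm{Ent}(\sigma|Y)=\int_0^1\sum_i\mathrm{Ent}(\sigma_i\,|\,Y,\ \text{pinned spins other than }i)\,d\theta.$$
The integrand is monotone in $\theta$, so we may pass to the limit under the integral. By part 1 of Proposition 1 and concavity of $\mathsf h$, the integrand is at least $N\,\mathbb E[\Lambda(u(\theta));\Theta<1]-o(N)$. An integration by parts, using (15) and (16), gives $\int_0^1\Lambda(u(\theta))\,d\theta=S$. ∎

### D. Upper bound

Let $t=t_N\to\infty$ and $\mathcal T=\operatorname{Tr}P_{2t}$. Draw two configurations $(Y,\sigma)$ with probability $P_t(Y,\sigma)P_t(\sigma,Y)/\mathcal T$. Then $\sqrt{\nu_Y}$ is proportional to a row of the symmetrized kernel of $P_t$. Therefore
$$E\,\mathcal E(\nu_Y)=\operatorname{Tr}(-LP_{2t})/\mathcal T\le N\ln2/(2t).$$
The inequality holds because the spectral weights have entropy at most $N\ln2$ and $\mathcal T\ge1$. So the pair is quasi-stationary. Its law is symmetric, which gives
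$$\ln\mathcal T=\mathrm{Ent}(Y,\sigma)+2E\ln P_t(Y,\sigma)\le\mathrm{Ent}(\sigma)-\mathrm{Ent}(\sigma|Y).\tag{17}$$

Let $\underline S=\chi(\Theta)S\ge0$, where $\chi$ is continuous with values in $[0,1]$, equals $1$ below $1/10$, and vanishes above $1/2$. Recall that $pH(\sigma)=\sigma\cdot\ell$. By Proposition 1, with probability at least $1-\delta$ there is an $h$ of bounded norm with
$$\|G(h)\|\le\delta,\qquad|\langle\sigma,m\rangle-q|\le\delta,\qquad|H(\sigma)/N-e|\le\delta.\tag{18}$$
Lemma 2, (17) and the Gibbs variational principle give, on $\mathcal G$ and for large $N$,
$$\mathcal T\le e^{C\delta N}\sum_\sigma\ \sup_{h\text{ obeying (18)}}e^{-N\underline S}.$$

Put $e_*=\beta\sqrt{\ln2-\alpha}$. The mean number of configurations with $H>Ne_*$ is at most $e^{N\alpha}$, so their contribution is harmless. For the others, $a\ge0$ implies $\gamma\le p(e_*+\delta)$. This forces $q\ge1/2$, by (24) below.

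By Lemma 5 of Appendix B, each of their terms is at most
$$e^{No(1)}\int\varphi_\eta(G(h))\,\exp\Big\{H(\sigma)+N\big[\tfrac12\xi''b^2-e-\underline S\big]\Big\}\,dh.$$
The integral is over $h$ of bounded norm with $\gamma\le pe_*+1$ and $|\langle\sigma,m\rangle-q|=o(1)$. The errors vanish when $N\to\infty$, $\delta\to0$ and $\eta\to0$, in this order.

Sum over $\sigma$ and take expectations, using (10)–(12) and $f(q)=S+e$. The functionals $q,a,S,\Theta$ are weakly continuous on laws with bounded second moment. Sanov's theorem, applied after discretizing $q$, therefore bounds the exponent by
$$\sup\{\Sigma+S-\underline S:\ \gamma\le pe_*+1\}.$$
This is at most $\alpha$ by Proposition 3(b) of Section III. The complement of $\mathcal G$ contributes $O(1)$, because $\mathcal T\le2^N$. The upper bound is proved.

### E. Lower bound

Take $\pi$ from Proposition 3(c). It is supported in some $[-R,R]$ and has $\Theta\le1/10$, $f''(q)<0$, and $\Sigma$ as close to $\alpha$ as we wish. In this subsection $q$ and $b$ always refer to $\pi$, also inside $G$.

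Let $U$ be the set of $h\in[-R,R]^N$ whose empirical law is within a slowly vanishing distance of $\pi$. Take $\eta=1/N$, and let $P_h$ be the law of the couplings weighted by $\varphi_\eta(G(h))$. Choose $\delta_1$ so small that $q$ is the strict maximizer of $f$ on $[q-\delta_1,q+\delta_1]$. Let $\nu_m$ be $\mu$ conditioned on the slab $|\langle\sigma,m\rangle-q|\le\delta_1$. Finally put
$$A(m')=\operatorname{diag}\big(1/s_i'+\xi''b\big)-\nabla^2H(m').$$

Fix a small $\delta$. Call $h\in U$ *good* if (9) and the following two conditions hold, with errors tending to zero at a fixed, sufficiently slow rate.

**(G1)** $A(m')\succeq1/4$ on $m^\perp$ for all $m'$ in the ball $B=\{m'\in[-\tanh R,\tanh R]^N:\|m'-m\|\le3\delta\}$. The spectral law of $A(m)$ tends to the law $\nu_\pi$ of Appendix B.

**(G2)** The boundary of the slab has $\nu_m$-mass at most $e^{-c_1N}$. In $\nu_m$-probability, $\langle\sigma,m\rangle\to q$ and the empirical law of $\sigma\ell$ tends to that of $Z_\gamma$.

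*Step 1: $P_h(h\text{ is good})\to1$, uniformly on $U$.* The bound (9) survives the conditioning if $K$ is large. The spectral law in (G1) is given by Pastur's theorem [21].

For the positivity in (G1), let $W$ be the GOE part of $\nabla^2H(m)$ and let $\zeta$ be a standard Gaussian vector. The Sudakov–Fernique inequality replaces $v^{\mathsf T}Wv$, for unit $v$, by $2\sqrt{\xi''/N}\,\zeta\cdot v$. Complete the square and use $s/(1-s/2)\le s+s^2$. This gives
$$E\sup_{m',v}v^{\mathsf T}\big[W-\operatorname{diag}(1/s_i'+\xi''b)\big]v\le\xi''E\sup_{m'}\langle\zeta^2,s'+s'^2\rangle-\xi''b-\tfrac12\le\Theta+C\delta-\tfrac12.$$
Gaussian concentration and (9) now give (G1).

For (G2), consider the partition function restricted to the core $\langle\sigma,m\rangle=q+o(1)$. On the core, $H(\sigma)$ has conditional mean $h\cdot\sigma+\text{const}+o(N)$. At mutual overlap $q+y$ its conditional covariance is
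$$N\big[\xi(q+y)-\xi(q)-\xi'y+o(1)\big]\le N\big[\xi''(1)y^2/2+o(1)\big].$$
Here $y=\langle\sigma-m,\sigma'-m\rangle+o(1)$, so $|y|\le b+o(1)$.

Under the product measure with mean $m$, the terms of this inner product are independent and centered. They are bounded by $4$ and have variances $s_i^2$. Their logarithmic moment generating function is thus at most $N\pi(s^2)\lambda^2e^{4|\lambda|}/2+o(N)$. With $\lambda=\xi''(1)y$, the value $y$ has probability at most $\exp[-N\xi''(1)y^2(1-\Theta/2)+o(N)]$. So the second moment is the square of the first, up to $e^{o(N)}$. The Paley–Zygmund inequality and Gaussian concentration show that the core has weight $e^{Nf(q)-o(N)}$ with high probability. Markov's inequality and (12) then give the assertions about $\langle\sigma,m\rangle$.

Under the further tilt by $e^{H(\sigma)}$, the vector $\ell$ is Gaussian, with covariance $\gamma I$ up to bounded rank. Its mean is $N$ times the gradient of (11) in $\sigma$. For $\sigma$ typical of the product measure this is $h+\gamma\sigma+f'(q)m+o(1)=h+\gamma\sigma+o(1)$. Configurations with an atypical law of $\sigma\ell$ therefore have exponentially small relative weight. This proves (G2).

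*Step 2: separated good points give slow modes.* On $\mathcal G$, apply Proposition 1 to $\nu_m$, for which $\mathcal E\le Ne^{-c_1N}$. Call the resulting magnetization $\tilde m$ and its self-overlap $\tilde q$. The vector $m$ is conserved, so $\mathbb E[\tilde mm|\mathcal J]=q$. Hence $\mathbb E[(\tilde m-m)^2|\mathcal J]=\tilde q-q$, and in particular $\tilde q\ge q$.

By (G2) and division of characteristic functions, $u=\xi'(\tilde q)-\xi'(q)$ solves (16) with $\theta=0$. Therefore $u=0$ and $\tilde m=m$. Now $\nu_m$ is stationary up to an exponentially small error until time $N$. Jensen's inequality thus gives $\nu_m(\|P_N\sigma-m\|^2)\to0$, uniformly over good $h$.

Take a maximal $3\delta$-separated family of good points $m$, of size $\mathcal N$. The parts of their slabs on which $\|P_N\sigma-m\|\le\delta$ are disjoint, and each has $\nu_m$-mass $1-o(1)$. Their normalized indicators are orthonormal in $L^2(\mu)$. Each is within $o(1)$ of the normalized indicator of a slab, which has Dirichlet form at most $Ne^{-c_1N}$. Taking the trace of the spectral projection gives
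$$n(e^{-c_1N/2})\ge\mathcal N/2.\tag{19}$$

*Step 3: the weight of one ball.* By (G1), $A(m')+C'mm^{\mathsf T}/N\succeq1/8$ on $B$ for a large constant $C'$. The map $G+C'\langle m,m'\rangle m$ is then the gradient in $m'$ of a strictly convex function, so it is injective on $B$. By Lemma 4, its Jacobian in $h'$ is $\exp[N\xi''b^2/2+O(\delta N)]$. The map agrees with $G$ except in one component, whose range has length $O(\sqrt N)$. Changing variables,
$$e^{N\xi''b^2/2}\int_B\varphi_\eta(G(h'))\,dh'\le e^{C\delta N}.$$
Consequently
$$\mathcal Z:=1_{\mathcal G}\,e^{N\xi''b^2/2}\int_U\varphi_\eta(G(h))\,1\{h\text{ good}\}\,dh\le e^{C\delta N}\mathcal N.\tag{20}$$
The same bound holds without $1_{\mathcal G}$, and $\mathcal N\le(C/\delta)^N$. The superexponentially rare sets are therefore negligible. Step 1 and (10) give $E\mathcal Z=e^{N\Sigma+o(N)}$.

*Step 4: second moment.* Put $r=\langle m,m'\rangle/q$. By Appendix C, pairs with $|r|\le0.91$ contribute at most $e^{2N\Sigma+o(N)}$ to $E\mathcal Z^2$.

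Now fix $m$ and consider good $m'$ with $|r|>0.91$. Their slabs lie in $\{|\langle\sigma,m\rangle|\ge0.905\}$, because $b$ and $\delta_1$ are small. This set has at most $e^{0.192N}$ elements. By the disjointness in Step 2, and by Step 3, such $m'$ have total weight at most $e^{(0.192+C\delta)N}$. This is below $e^{N\Sigma}$, since $\Sigma>0.195$. Hence $\mathcal Z\ge e^{N\Sigma-o(N)}$ with probability $e^{-o(N)}$.

Finally, let $\lambda_j$ be the $j$th eigenvalue of $-L$. Changing $H$ by at most $\delta'$ at every configuration changes each Rayleigh quotient by a factor at most $e^{2\delta'}$. So $\ln\lambda_j$ is a $C\sqrt N$-Lipschitz function of $\mathbf J$ for $j\ge2$. By (19), (20) and Gaussian concentration,
$$n(e^{-c_1N/4})\ge e^{N(\Sigma-C\delta)}$$
with probability tending to one. This completes the proof of the theorem, given Proposition 3.

## III. Results

We now solve the variational problem. In this section all constants are absolute. Taking $c_0$ small makes $\Omega$ large and ensures $p\le\Omega^4$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

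The zero-temperature complexity of Gross and Mézard [22] is
$$\alpha_0=\max_t\Big[\ln2\Phi(t)-\frac{t^2}{2(p-1)}\Big].\tag{21}$$
The maximum is attained at $\vartheta_0=(p-1)\varphi(\vartheta_0)/\Phi(\vartheta_0)$. One has $\alpha_0\ge0.199$, $\frac12<\vartheta_0\le C\sqrt{\ln p}$ and $\ln2-\alpha_0\le C\vartheta_0^2/p$. Put
$$\epsilon=\frac{\vartheta_0}{2(p-1)\Omega}.$$

**Proposition 3.** *For $T\le c_0p^{1/4}$ the following hold.*

*(a) The supremum (5) is attained in the interior of the allowed range of $q$, and*
$$\alpha(T)=\alpha_0-\epsilon\ln(\vartheta_0\Omega)+O(\epsilon).\tag{22}$$

*(b) If $\gamma\le pe_*+1$ and $\Sigma+S\ge\alpha$, then $\Theta\le1/20$ and $\Sigma\le\alpha$.*

*(c) A maximizer $\pi_*$ has $f''(q)=0$. There are symmetric, compactly supported laws with $\Theta\le1/10$, $f''(q)<0$ and $\Sigma$ arbitrarily close to $\alpha$. They can be chosen arbitrarily close to $\pi_*$, with density at most $2\pi_*$.*

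*Proof.* Put $\omega=\sqrt{\xi'}$ and $z=h/\omega$. Then
$$\Sigma=\max_t\Big\{-D+t\big[\pi(zm)-\omega b\big]-\frac{t^2}{2\kappa}\Big\},\tag{23}$$
with the maximum at $t=\vartheta:=\Delta/\omega$. Let $\pi^t\propto e^{t|z|}\varphi(z)$. Its density at zero is $\varrho(t)=\varphi(t)/2\Phi(t)$, and $\varrho(\vartheta_0)=\epsilon\Omega$.

*A trial law.* Condition $\pi^{\vartheta_0}$ on $|z|\ge\ln(\vartheta_0\Omega)/2\Omega$. This removes mass $\epsilon\ln(\vartheta_0\Omega)+O(\epsilon)$. For $\omega\in[\Omega-1,\Omega]$ it gives $b\le C/(p\Omega^2)$, so $\omega^2=\xi'(1-b)$ has a solution in that interval. Taking $t=\vartheta_0$ in (23) proves the lower bound in (22).

It follows that $pe_*\le C\vartheta_0\Omega$. Both the condition $\gamma\le pe_*+1$ and the constraint in (5) therefore imply
$$b\le C\vartheta_0/(p\Omega).\tag{24}$$

*Localization.* Under (24),
$$S\le Cb\ln(1/b)-\xi''b^2/4\le C\ln^2\Omega/(p\Omega^2)\le\epsilon\Omega^{-1/2}.$$
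If $\vartheta\le0$, then $\Sigma\le\xi''b^2/2p$. This gives $\Sigma+S<0.1$, and also $\Sigma<0.1$ under the constraint in (5). It thus suffices to study laws obeying (24) with $\vartheta>0$ and $\Sigma\ge\alpha-\epsilon\Omega^{-1/2}$.

Apply the Gibbs variational principle to $\vartheta|z|-\lambda s$. Use
$$e^{\vartheta|z|-\lambda s}\le e^{\vartheta|z|}-(1-e^{-\lambda s}),\qquad\int(1-e^{-\lambda s})\,dh=\ln\lambda+O(1)\quad(\lambda\ge1).$$
For $0\le\lambda\le\Omega^2$ this yields
$$\Sigma\le\alpha_0-\frac{(\vartheta-\vartheta_0)^2}{2(p-1)}-\frac{\varrho(\vartheta)}\omega(\ln\lambda-C)_++(\lambda+\vartheta^2-\vartheta\omega)\,b.\tag{25}$$
We compare this with the trial law for three values of $\lambda$.

- The choice $\lambda=0$ gives $|\vartheta-\vartheta_0|\le\Omega^{-1/3}$, and so $\varrho(\vartheta)/\omega=\epsilon(1+O(\Omega^{-1/4}))$.
- The choice $\lambda=\vartheta_0\omega/2$ gives the upper bound in (22) and $\xi''(1)b\le C$. In particular the constraint in (5) holds strictly, so $\Sigma\le\alpha$.
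- The choice $\lambda=\Omega^2$ gives $b\ge\epsilon\Omega^{-2}$.

*Stability.* Let $\pi_\lambda\propto\varphi(z)\exp(\vartheta zm-\lambda s)$, with $\omega$ fixed and $\lambda$ chosen so that $\pi_\lambda(s)=b$. By (23),
$$\Sigma(\pi_\lambda)\ge\Sigma(\pi)+D(\pi\|\pi_\lambda),$$
so this relative entropy is at most $\epsilon\Omega^{-1/2}$. For $1\le\lambda\le\Omega^3$ one has $\pi_\lambda(s)\asymp\epsilon/\lambda$. The bounds on $b$ thus give $\lambda_1\le\lambda\le\Omega^3$, with $\lambda_1=c\vartheta_0\Omega$.

The law of $s$ under $\pi_\lambda$ decreases stochastically in $\lambda$. Therefore
$$\tfrac12\lambda_1\pi(s^2)\le D(\pi\|\pi_\lambda)+\ln\pi_{\lambda_1}\big(e^{\lambda_1s^2/2}\big)\le\epsilon\Omega^{-1/2}+C\epsilon/\lambda_1.$$
Hence $\Theta\le C\Omega^{-1/2}$, which proves (b). The supremum can be restricted to the compact family of laws $\pi_\lambda$ just found, which proves (a). A maximizer belongs to this family and has density at most $2\pi^\vartheta$.

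*The zero mode.* Push $\pi_*$ forward by $h\mapsto h+t(kh+ym)$, with $y=(1-ke_1)/e_0$. At $t=0$,
$$\dot q=2,\qquad\dot a=ka+yq+ke_2+ye_1,\qquad-\dot D=y(b-a/\xi').$$
Substitution in (4) and comparison with (13) give
$$\dot\Sigma=\frac\Delta{\xi''}\,f''(q).\tag{26}$$
Since $\Delta>0$, the maximizer has $f''(q)=0$.

The even functions $1,\ m^2,\ hm,\ sm^2,\ shm,\ sh^2$ are linearly independent, and $\pi_*$ has a positive density. A small symmetric perturbation can therefore lower $e_2$ while keeping $q,a,e_0,e_1$ fixed. By (13) this makes $f''(q)<0$. Truncating the support proves (c). ∎

At fixed $p$, eq. (22) becomes
$$\alpha(T)=\alpha_0-\frac{\vartheta_0}{(p-1)\sqrt{2p}}\;T\ln\frac1T+O(T).$$
For the SK model $\alpha_0=0.1992\ldots$, and the coefficient of $T\ln(1/T)$ is $0.253\ldots$. At any fixed temperature, $\alpha(T)\to\ln2$ as $p\to\infty$.

## IV. Discussion

For $T\le c_0p^{1/4}$ the exponent of Refs. [2,3] counts the slow modes of Glauber dynamics in a typical sample. It does not depend on the observation time. Modes with polynomial or stretched exponential lifetimes may exist, but they do not increase the exponent.

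Equation (26) explains why the marginality of the dominant TAP solutions does not spoil the count. Their longitudinal curvature vanishes because the complexity is maximal there. Slightly away from the maximum the barriers are extensive, and the loss of complexity is arbitrarily small.

The numerical solution in Ref. [3] suggested that $\alpha(T)$ tends, for large $p$, to a step function with its jump at $T\approx0.60$. Neither the action (6) nor the number of slow modes behaves in this way. At every fixed temperature the exponent tends to $\ln2$. This is consistent with the slow mixing found at high temperatures in Ref. [13].

We have not estimated $c_0$. The theorem does not reach $T=1$ for the SK model, or the temperature at which solutions first appear for $p\ge3$. Proposition 1 does hold there, but Lemma 2 needs a unique solution of (16), and Appendix C uses the stated range of temperatures. We have also worked throughout with approximate TAP solutions, and make no claim about the number of exact ones.

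## Appendix A: TAP equations for quasi-stationary states

Here we prove Proposition 1. Let $\hat\sigma_i$ be the mean of the new value in an update of site $i$. It is $\tanh\ell_i$ at a free site and the pinned value otherwise. Thus $L=\sum_i(\hat\sigma_i-\sigma_i)\partial_i$ and $c_i=(1-\sigma_i\hat\sigma_i)/2$.

**1. A gradient bound.** Write $H_{ij}=\partial_i\partial_jH$. We have $\partial_j\hat\sigma_i=(1-\hat\sigma_i^2)H_{ij}+O(H_{ij}^2)$. By (9) and Schur's test this matrix has bounded operator norm. Also $|\partial_j\hat\sigma_i|\le Cc_i|H_{ij}|$ and $\sum_iH_{ij}^2\le C$. The product rule gives
$$\partial_jLf=L\partial_jf-\partial_jf+\sum_i(\partial_j\hat\sigma_i)\big(\partial_if-2\sigma_j\partial_i\partial_jf\big).$$
In $L|\nabla f|^2-2\nabla f\cdot\nabla Lf$, the second derivatives are absorbed by the term $4\sum_{ij}c_i(\partial_i\partial_jf)^2$. So this expression is at least $-C|\nabla f|^2$. Therefore, uniformly in the starting point,
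$$|\nabla P_tf|^2\le e^{Ct}P_t|\nabla f|^2,\qquad\operatorname{Var}f(\sigma_t)\le C_t\sup|\nabla f|^2.\tag{A1}$$

**2. The limit space.** Call a sequence of maps $f(Y,\sigma)\in\mathbb R^N$ *regular* if $\|f\|$ and the operator norm of $(\partial_if_k)$ are bounded. The vectors $\sigma$ and $\ell$ are regular, as is $\langle f,g\rangle\mathbf1$ for regular $f,g$. Regularity is preserved by $P_t$, by (A1). By Taylor's formula it is also preserved by coordinatewise maps with two bounded derivatives, and by $f\mapsto\nabla H(f)$ when $f$ takes values in the cube.

Regular sequences with bounded entries form an algebra, with the positive functional $\mathbb Ef=\lim E\langle f,\mathbf1\rangle$. They can therefore be realized as a dense family of random variables in some $L^2(\mathbb P)$. Other regular sequences are included by truncation. Let $\mathcal J$ be generated by the variables $\langle f,g\rangle\mathbf1$.

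If $A_i(\sigma^i)=-A_i(\sigma)$, Cauchy–Schwarz and (14) give
$$\Big|\nu\Big(\sum_ic_iA_i\Big)\Big|\le\Big(2\,\mathcal E(\nu)\sup\sum_iA_i^2\Big)^{1/2}.\tag{A2}$$
Take $A_i=\frac12\langle g(\sigma)+g(\sigma^i),f(\sigma^i)-f(\sigma)\rangle$, for which $\sum_iA_i^2=O(1/N)$. Then
$$E\langle g,Lf\rangle=-2E\sum_ic_i\langle\partial_if,\partial_ig\rangle+o(1).$$
It follows that $P_t$ induces a strongly continuous, symmetric Markov semigroup on $L^2(\mathbb P)$.

Let $\mathcal I$ be its invariant σ-field. It contains $\mathcal J$ and all bounded vectors depending only on $Y$, since for these the sum above vanishes in the limit. The spectral theorem gives $P_\tau\to\mathbb E[\,\cdot\,|\mathcal I]$, which proves part 1. By (9), $g=\lim_\tau\nabla H(P_\tau\sigma)$ exists and is invariant.

**3. Integration by parts, uniformly in the starting point.** Fix a time $\tau$ and a smooth, compactly supported function $\psi(\sigma,\ell)$ with $|\psi|\le1$. Write $\psi'$ for its derivative in $\ell$. Fix also a starting point $\sigma_0$, a pinned set, and $w\in[-1,1]^N$.

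Put $x=\sigma_\tau$ and $u_i=w_i\psi(x_i,\ell_i(x))$, and let $\bar m$ and $\bar u$ be their means over the dynamics. Define a direction in the space of couplings by
$$V=u\cdot\nabla X(x)-u\cdot\nabla X(\bar m)-\nabla^2X(\bar m)[\bar u,x-\bar m].$$
By (8), the corresponding perturbation of the energy is $V(z):=V\cdot X(z)=N\Psi(r,v,\bar r,\bar v)$. Here $r,v,\bar r,\bar v$ are the overlaps of $z$ with $x,u,\bar m,\bar u$, and
$$\Psi=v\,[\xi'(r)-\xi'(\bar r)]-\bar v\,\xi''(\bar r)(r-\bar r).$$
Both $\Psi$ and its first derivatives vanish when $r=\bar r$ and $v=\bar v$.

Let $M_t\in\mathbb R^N$ be the martingale that jumps by $\sigma_i^{\rm new}-\hat\sigma_i$ in coordinate $i$ at each update of that site. Put
$$F=\langle w,\psi'\rangle\big[\xi'(1)-\xi'(\langle x,\bar m\rangle)\big]-\frac{\mathbf J\cdot V}N+\frac1N\int_0^\tau\nabla V(\sigma_{t-})\cdot dM_t.$$

*Claim. Assume (9). Outside a set of couplings of superexponentially small probability, the mean of $F$ over the dynamics tends to zero, uniformly in $\sigma_0$, the pinned set and $w$.*

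To prove this, treat $w,\bar m,\bar u$ as free parameters on a grid of mesh $1/(4k)$, where $k$ is now a large integer. Run $k$ independent trajectories from $\sigma_0$, and let $\mathbf V=\sum_jV^j$. Let $\mathcal A$ be the event that there are at most $2k\tau N$ updates and that
$$|\langle x^j-\bar m,z\rangle|\le1/k,\qquad|\langle u^j-\bar u,z\rangle|\le1/k$$
for $z=\bar m$ and for every $z$ on a trajectory other than the $j$th. On $\mathcal A$ the entries of $\nabla\mathbf V(z)$ are bounded along all trajectories. The constants here do not depend on $k$.

Consider the linear maps
$$\mathsf A\mathbf J=\big(\ell(x^j)-\nabla H(\bar m)\big)_j,\qquad\mathsf B\mathbf J=\big(\ell(x^j)\big)_j.$$
By (8), $\|\mathsf B\|_{\rm op}^2\le Ck$ and $\|\mathsf B\|_{\rm HS}^2\le CkN$. Put $d^j=x^j-\bar m$. On $\mathcal A$, the $(j,l)$ block of $\mathsf A\mathsf A^{\mathsf T}$ for $j\ne l$ is $\xi''(\|\bar m\|^2)\,d^l(d^j)^{\mathsf T}/N+O(1/k)$, and $\langle d^j,d^l\rangle=O(1/k)$. Hence $\|\mathsf A\|_{\rm op}\le C$ and $|\mathbf V|^2\le CkN$.

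For fixed trajectories, $\nabla_{\mathbf J}\mathbf V=\mathsf A^{\mathsf T}\mathsf D\mathsf B$ with $\mathsf D$ diagonal and bounded. Its operator norm is at most $C\sqrt k$, and its squared Hilbert–Schmidt norm is at most $CkN$. Thus $\mathbf J\mapsto\mathbf J+\varepsilon\mathbf V$ is injective for $\varepsilon=\pm k^{-2/3}$.

Make this change of variables in the joint law of couplings and trajectories. The log-likelihood of one update has second derivative at least $-1$ in the local field. We obtain
$$E\big[\exp(\varepsilon\mathcal S-C\varepsilon^2kN);\,\mathcal A\big]\le1,\qquad\mathcal S=\operatorname{div}\mathbf V-\mathbf J\cdot\mathbf V+\sum_l\int\nabla\mathbf V(\sigma^l_{t-})\cdot dM_t^l.$$
So $\mathcal A\cap\{|\mathcal S|>\delta kN\}$ has probability at most $2\exp(-\delta k^{1/3}N+CN)$.

There are only $(Ck)^{3N}$ choices of all parameters. For large $k$, outside a set of couplings of probability $\exp(-\delta k^{1/3}N/2)$, this event has conditional probability at most $e^{-N}$ for every choice.

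Now take grid points next to the true means. Then $\mathcal A$ has probability $1-o(1)$. This follows from (A1) on a fine time grid, since short intervals contain few updates. The integrals of $\nabla V^j$ against $M^l$ with $j\ne l$ have variance $O(N)$. By (8), $\mathcal S=N\sum_jF^j+o(N)$. The $F^j$ are identically distributed and bounded in $L^2$, so their mean is at most $\delta+o(1)$ in modulus. Rounding to the grid costs $O(1/k)$.

This proves the claim. A diagonal choice covers all integer $\tau$ and a countable dense family of $\psi$.

**4. Time reversal.** Draw $\sigma_0$ from $\nu_Y$. By (A1), (A2) and Kantorovich duality, the Hamming transport distance between $\nu_Y$ and $\nu_YP_\tau$ is $o(N)$ on average. Their entropies and mean energies therefore differ by $o(N)$. So their relative entropies with respect to the Gibbs measure differ by $o(N)$.

By detailed balance, this last difference is the relative entropy between two laws of trajectories. One is the forward law started from $\nu_Y$. The other is the reversal of the law started from $\nu_YP_\tau$.

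Let $M^*$ be defined like $M$, with $\sigma_i^{\rm old}$ in place of $\sigma_i^{\rm new}$. Then $M_t-M_t^*=\sigma_t-\sigma_0$. Under the reversed law, $M^*$ is a martingale in backward time with bounded jumps. For any bounded vector $y(Y,x)$, the event $|\langle y,M_t^*\rangle|>\delta$ is thus exponentially unlikely under that law. By the entropy bound, its forward probability tends to zero.

Choose $w=w(Y,\sigma_0)$ to be a regular approximation of a bounded $\mathcal I$-measurable variable. Then $E\|w(\sigma_0)-w(x)\|^2$ is as small as we wish, and we let it tend to zero at fixed $\tau$. In this way
$$\langle x,M_t^*\rangle,\quad\langle u,M_t^*\rangle,\quad\langle\bar m,M_t\rangle,\quad\langle\bar u,M_t\rangle$$
all vanish in the limit. The last two are forward martingales.

Each update changes the overlaps by $O(1/N)$. The integral in $F$ can thus be approximated by Riemann sums on a fixed partition. It becomes
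$$\int\big(\Psi_r\,dr+\Psi_v\,dv\big)=\Psi\big|_0^\tau-\int\big(\Psi_{\bar r}\,d\bar r+\Psi_{\bar v}\,d\bar v\big).$$
By (A1), $\Psi$ vanishes at $t=0$ in the limit. By (A1) and symmetry of the semigroup,
$$\bar r_t\to\mathbb E[\sigma P_{\tau+t}\sigma|\mathcal J],\qquad\bar v_t\to\mathbb E[w\psi\,P_{\tau+t}\sigma|\mathcal J].$$
The mean total variation of each of these is at most $\int_\tau^{2\tau}\|\partial_tP_t\sigma\|_{L^2}\,dt$. This tends to zero as $\tau\to\infty$, by the spectral theorem. Only the value of $\Psi$ at $t=\tau$ remains, and its mean tends to $\mathbb E[w\psi\,(\gamma\sigma-\xi''bm)]$.

**5. Conclusion.** The mean of $\mathbf J\cdot V/N$ tends to $\mathbb E[w\psi\,(\ell-g)]$. The claim therefore gives
$$\mathbb E\big[w\,\{\gamma\psi'-\psi\,(\ell-h-\gamma\sigma)\}\big]=0$$
for every bounded invariant $w$. This is Stein's characterization of the law in part 2.

Since $L\sigma=\hat\sigma-\sigma$, we have $m=\mathbb E[\hat\sigma|\mathcal I]$. At a free site this reads
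$$m=\sum_\pm\frac{1\pm m}2\,E\tanh\big(h\pm\gamma+\sqrt\gamma\,Z\big),$$
with $Z$ standard normal. The equation is affine in $m$, with slope less than one. Bayes' rule shows that $m=\tanh h$ solves it. This proves part 3. ∎

## Appendix B: The determinant

Let $\nu_\pi$ be the free convolution of the law of $d=1/s+\xi''b$ with the semicircle law of variance $\xi''$. Compare Ref. [8] for the following bound.

**Lemma 4.** *If $\pi$ has finite second moment, then $\nu_\pi$ is supported in $[0,\infty)$ and*
$$\int\ln x\,d\nu_\pi\le\pi(\ln1/s)+\xi''b^2/2.$$
*Equality holds if $\xi''\pi(s^2)\le1$.*

*Proof.* The Stieltjes transform of $\nu_\pi$ solves $y=\pi[(d-z-\xi''y)^{-1}]$ [21]. The right side is convex and increasing in $y$, and $y=b$ is a solution at $z=0$. For $z<0$ there is thus a unique solution $y(z)\in(0,b)$, and it is analytic in $z$. It agrees with the Stieltjes transform near $-\infty$, so $\nu_\pi$ has no mass below zero.

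Put $F_z(y)=\pi(\ln(d-z-\xi''y))+\xi''y^2/2$. Comparing derivatives in $z$ gives $\int\ln(x-z)\,d\nu_\pi=F_z(y(z))$. As $z\uparrow0$, $y(z)$ increases to the smallest solution $y_*\le b$. This solution is $b$ if $\xi''\pi(s^2)\le1$. In general $F_0'\ge0$ on $[y_*,b]$, so $F_0(y_*)\le F_0(b)$. ∎

**Lemma 5.** *On $\mathcal G$, uniformly over $h$ of bounded norm with $q\ge1/2$ and $\|G(h)\|\le\delta$,*
$$\int_{\|h'-h\|\le\sqrt\eta}\varphi_\eta(G(h'))\,dh'\ge\exp\big[-N\xi''b^2/2-No(1)\big].$$
*The error vanishes as $N\to\infty$, $\delta\to0$ and $\eta\to0$, in this order.*

*Proof.* Let $\mathbf s=\operatorname{diag}(s_i)$ and $\mathsf M=A(m)\mathbf s$. Put $\mathsf Q=\mathsf M^{\mathsf T}\mathsf M+\iota^2I$ for a small $\iota>0$. Then
$$\det\mathsf Q\le\det\mathbf s^2\,\det(A^2+\iota I)\prod_i(1+\iota/s_i^2).$$
The last product is $e^{No_\iota(1)}$, since $\ln(1/s)\le2|h|$ and $\|h\|$ is bounded. Pastur's theorem, Lemma 4 and compactness of the set of laws give, uniformly,
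$$\limsup_N\frac1{2N}E\ln\det\mathsf Q\le\xi''b^2/2+o_\iota(1).$$
For fixed $h$ and $\iota$, the function $\ln\det\mathsf Q$ is $C$-Lipschitz in $\mathbf J$. Deviations of order $N$ thus have probability $e^{-cN^2}$. A net in $h$, together with (9), makes the bound hold for all $h$ at once, outside a superexponentially rare set.

Now let $v$ be Gaussian with covariance $\eta^2\mathsf Q^{-1}$. Its density is $\sqrt{\det\mathsf Q}\,\varphi_\eta(\mathsf Q^{1/2}v)$. With probability at least $1/2$,
$$\|\mathsf Q^{1/2}v\|=\eta+o(1),\qquad\|v^2\|\le C\eta^2/\iota^2,\qquad\langle ms,v\rangle=o(1).$$
On this event $\|v\|\le\sqrt\eta$ for small $\eta$. Taylor's formula and $\|\mathsf Mv\|\le\|\mathsf Q^{1/2}v\|$ give
$$\|G(h+v)\|\le\eta+\delta+C\eta^2/\iota^2+o(1).$$
The ratio of $\varphi_\eta(G(h+v))$ to the density of $v$ is therefore at least $(\det\mathsf Q)^{-1/2}e^{-No(1)}$. Integrate over this event, and let $\iota\to0$ last. ∎

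## Appendix C: The second moment

Let $\pi$ be as in Proposition 3(c), and let $\Pi$ be a coupling of $\pi$ with itself, with mutual information $I$. Put
$$\hat m=m/\sqrt q,\qquad\zeta=g/\sqrt{\xi'},\qquad r=\Pi(\hat m\hat m'),\qquad\rho=r^{p-1},\qquad\varepsilon=\operatorname{sign}r^{p-2}.$$
Throughout, $|r|\le0.91$.

The covariance of the two normalized gradients has diagonal blocks $I_N+(p-1)\hat m\hat m^{\mathsf T}/N$ and its primed version. The off-diagonal block is $\rho I_N+(p-1)r^{p-2}\hat m'\hat m^{\mathsf T}/N$. The last term is the difference of two positive rank-one forms. Dropping the negative one can only raise the exponent of the density. Since $\eta=1/N$, it changes the determinant by a factor $e^{o(N)}$.

Let $\varphi^{(\rho)}$ and $\Phi_\rho$ be the density and distribution function of two standard normals with correlation $\rho$. By Sanov's theorem, the pairs contribute at most $\exp N[2\Sigma+\sup_\Pi(\Gamma-I)+o(1)]$, where
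$$\Gamma=\max_{t,t',u}\Big\{\Pi\ln\varphi^{(\rho)}\big(\zeta-t\hat m-u\hat m',\ \zeta'-t'\hat m'-\varepsilon u\hat m\big)-\mathcal P\Big\}-2\max_t\Big\{\pi\ln\varphi(\zeta-t\hat m)-\frac{t^2}{2(p-1)}\Big\},$$
$$\mathcal P=\frac{t^2+t'^2}{2(p-1)}+\frac{u^2}{(p-1)|r|^{p-2}}.$$
We show that $\Gamma\le I$.

**Large $p$.** The covariance differs from its block-diagonal part by at most $p|r|^{p-2}$ in norm, and $\pi(\zeta^2)\le C\ln p$. Hence $\Gamma\le Cp\ln p\,|r|^{p-2}$. Pinsker's inequality gives $I\ge q^2r^2/2$. This settles all $p$ above an absolute constant.

For each of the finitely many other $p$ we may let $T\to0$. Then $(\hat m,\zeta)$ converges to $(\operatorname{sign}z,z)$ with $z\sim\pi^{\vartheta_0}$, with uniformly sub-Gaussian tails.

**The limit $T=0$.** Condition on the two signs and apply the Gibbs variational principle on the positive quadrant. This gives
$$\Gamma-I\le\Xi(r)-\Xi(0)-[\ln2-\mathsf h(r)],$$
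$$\Xi(r)=\max_{t,t',u}\Big\{\sum_\pm\frac{1\pm r}2\ln\Phi_{\pm\rho}(t\pm u,\,t'\pm\varepsilon u)-\mathcal P\Big\}.$$
At $r=0$, equality holds only for the product coupling. Since $\ln2-\mathsf h(r)\ge r^2/2+r^4/12$, we need to show that
$$\Xi(r)-\Xi(0)<r^2/2+r^4/12\qquad(0<|r|\le0.91).\tag{C1}$$

*Case $p\ge3$.* Hypercontractivity and Slepian's inequality give
$$\ln\Phi_\rho(x,x')\le\frac{\ln\Phi(x)+\ln\Phi(x')}{1+\rho_+}.$$
Bound $\ln\Phi$ by its tangent at $\vartheta_0$ and maximize. With $y=\frac{1+|r|}2\frac{|\rho|}{1+|\rho|}$ one finds
$$\Xi(r)-\Xi(0)\le2y\,|\ln\Phi(\vartheta_0)|+\frac{\vartheta_0^2}{p-1}\big[y^2+|r|^{p-2}(|r|-y)^2\big].$$
When $\varepsilon=-1$ the last term in the bracket is absent and $y$ may be replaced by a smaller number, so the bound still holds.

Now $2y\le1.21r^2$, and $x=y/|r|$ satisfies $|r|^{p-2}/2\le x\le1/2$. The bracket is therefore at most $r^2[x^2+2x(1-x)^2]\le r^2/2$. Altogether
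$$\Xi(r)-\Xi(0)\le1.21(\ln2-\alpha_0)\,r^2.$$
Taking $t=3/4$ in (21) shows that $\ln2-\alpha_0<0.4$. This proves (C1).

*Case $p=2$.* By symmetry take $r>0$. Here $0.506<\vartheta_0<0.5061$ and $\varkappa:=\vartheta_0^2e^{\vartheta_0^2/2}<0.2912$. Integrating $\partial_\rho\Phi_\rho=\varphi^{(\rho)}$ gives $\Phi_{\pm r}(\vartheta_0,\vartheta_0)=\Phi(\vartheta_0)^2(1\pm B_\pm)$, where
$$B_\pm=\vartheta_0^2\int_0^{\arcsin r}\exp\Big(\pm\frac{\vartheta_0^2\sin x}{1\pm\sin x}\Big)dx.$$
Put
$$k=\sqrt{\frac{1-r}{1+r}},\qquad\eta_\pm=\frac{\Phi(\vartheta_0k^{\pm1})}{\Phi(\vartheta_0)(1\pm B_\pm)}.$$
Since $\Phi_{\pm r}$ is log-concave, we may use its tangent plane at $(\vartheta_0,\vartheta_0)$. Maximizing gives
$$\Xi(r)-\Xi(0)\le rB_++\frac{1-r}2(B_+-B_-)+\frac{\vartheta_0^2}2\sum_\pm\big[(1\pm r)\eta_\pm-1\big]^2.$$
On our interval, $\arcsin r\le r+0.31r^3\le1.26r$. Hence
$$r/4\le B_+\le\varkappa\arcsin r\le0.37r,\qquad0\le B_-\le0.33r,$$
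$$\frac{1-r}2(B_+-B_-)\le\varkappa\vartheta_0^2(1-r)\big[(1-r^2)^{-1/2}-1\big]\le\varkappa\vartheta_0^2r^2/2.$$
From $1-r\le k\le1/(1+r)$ and concavity of $\Phi$ on $[0,\infty)$,
$$1-0.3r\le\frac{\Phi(\vartheta_0k)}{\Phi(\vartheta_0)}\le1-\frac r{4(1+r)},\qquad1\le\frac{\Phi(\vartheta_0/k)}{\Phi(\vartheta_0)}\le1+\frac{0.26r}{1-r}.$$
It follows that $|(1+r)\eta_+-1|\le r/2$ and $|(1-r)\eta_--1|\le r$. Adding up,
$$\Xi(r)-\Xi(0)\le0.489r^2+0.091r^4,$$
which proves (C1).

**Small positive $T$.** Suppose that $\Gamma>I$ along a sequence $T\to0$. The function $\Gamma$ is continuous and $I$ is lower semicontinuous. By (C1), the couplings converge to the product coupling.

Let $\tilde\zeta$ be the part of $\zeta$ orthogonal to $\hat m$, and let $v$ be its variance. The correlations
$$r,\qquad r_1=\Pi(\tilde\zeta\hat m'),\qquad r_2=\Pi(\hat m\tilde\zeta'),\qquad r_3=\Pi(\tilde\zeta\tilde\zeta')$$
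all tend to zero. The entropy inequality with a bilinear test function gives
$$I\ge\frac{1-o(1)}2\Big[r^2+\frac{r_1^2+r_2^2}v+\frac{r_3^2}{v^2}\Big].$$
For $p\ge3$, $\Gamma$ is of third order in these correlations. For $p=2$, up to smaller terms,
$$\Gamma=(\tfrac12-v)r^2+\vartheta_0r(r_1+r_2)+rr_3+\tfrac18(r_1+r_2)^2,\qquad v=1-2\vartheta_0^2=0.487\ldots$$
Subtracting the quadratic bound on $I$ leaves a negative definite form, because
$$-v+\frac{v^2}2+\frac{\vartheta_0^2}{1/v-1/2}<-0.2.$$
In both cases $\Gamma\le I$ eventually, which is a contradiction. ∎
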